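\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ci}{C_{\mathrm{i}}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\La}{\Lambda}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Monotonic Capacity under Finite-Peak Signaling: Channels with Fading Memory and Fiber Links with Lumped Amplifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrell showed that the capacity of a memoryless channel cannot decrease with the transmit power, even if that power is prescribed exactly. The optical fiber, which prompted the question, has infinite memory and is not covered by his theorem. Here, monotonicity, concavity, and a coding theorem are proved for every stationary channel with mixing noise whose memory fades, however slowly. Codes have an arbitrary but finite peak, and receivers an arbitrary but finite resolution; on memoryless channels, neither convention affects the capacity. The main result is that a continuous-time fiber link, governed by the nonlinear Schr\"odinger or Manakov equation on the whole time axis, is such a channel. The link has finitely many spans, with any loss, any nonlinearity, and nonzero dispersion of either sign. It has lumped amplifiers with bandlimited Gaussian noise, bandlimited pulses, pulse and receiver filter tails of order $t^{-2}$, and white Gaussian receiver noise. Its finite-peak capacity, with or without quantization, is a finite, concave, and nondecreasing function of the exact launch power. The finite-peak capacity region of a wavelength-division multiplexed link is likewise nondecreasing in the users' powers.
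\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{ver since} Shannon's work \cite{shannon48}, the capacity of a channel has been studied together with the cost of using it. If the cost is merely upperbounded, a larger budget can do no harm. If it is prescribed exactly, as the launch power usually is in optical communications, then the transmitter must spend all of it, and on a nonlinear channel this might destroy the message.

The optical fiber is the standard example. The familiar lower bounds on its capacity rise to a maximum and then fall as the launch power grows \cite{mitra01,essiambre10}. Whether the capacity itself falls has long been debated; see \cite{secondini17} for a review.

Agrell \cite{agrell15} settled the question for memoryless channels with an unbounded cost function. He proved that the capacity is nondecreasing in the exact cost, by placing the surplus in rare, expensive symbols called satellites. Yousefi and Kschischang \cite{yousefi14} observed that the argument carries over when the influence of such a symbol ends after a finite time, and cautioned that not every channel allows the cost to be raised in this way. A finite-memory Gaussian noise model of the fiber was analyzed in \cite{agrell14}. For discretized versions of the nonlinear Schr\"odinger equation, the capacity is at most $\log_2(1+\mathrm{SNR})$ \cite{yousefi15}, and for a lossless split-step model of fixed dimension it is asymptotically at least about half of that \cite{sefidgaran20}.

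None of these results gives monotonicity for the propagation equation itself. In that equation there is no bound on the speed at which a disturbance moves along the time axis. An intense burst generates new frequencies, dispersion carries them arbitrarily far, and modulation instability can amplify them exponentially on arrival. To discard power safely, one has to show that this process does not reach the bulk of a long codeword.

We prove in this work that it does not, provided that the peak power of the code, which may be arbitrarily large, stays bounded as the block length grows. Sections~\ref{sec:p2p} and \ref{sec:ic} establish monotonicity for stationary channels with mixing noise and fading memory, under this convention and with receivers of finite resolution. The point-to-point theorems of \cite{agrell15} follow as special cases. Section~\ref{sec:fiber}, the main part of the paper, shows that a dispersive fiber link with lumped amplifiers and bandlimited signal and noise has fading memory, under the assumptions (A1)--(A3) listed there. The equation is neither discretized, made periodic, nor expanded in the nonlinearity. To our knowledge, this is the first monotonicity theorem, and the first coding theorem, for this channel.

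The coding argument in Section~\ref{sec:p2p} is of a classical kind \cite{kadota72,gray79}, combined with padding in the manner of \cite{shannon59,agrell15}. The term \emph{fading memory} comes from \cite{boyd85}. Solving the Schr\"odinger equation on the line by comparing approximations of increasing size is an idea of Bourgain \cite{bourgain00}, and local conservation laws were applied to nondecaying data in \cite{dodson20}. Global flows of the scalar equation for nondecaying data were recently constructed in \cite{klaus26,kotani26}. We do not use those results, since we need two polarizations, loss, unbounded noise, and estimates that are uniform over all codewords.

\section{Channel Capacity and Cost}\label{sec:def}

The input and output alphabets $\X$ and $\Y$ are Borel subsets of Euclidean spaces. The \emph{cost function} $b:\X\to[0,\infty)$ is measurable and, as in \cite{agrell15}, takes every nonnegative value. We fix an \emph{idle symbol} of cost zero. The cost of a block is the average cost of its symbols. A block or sequence has \emph{peak} $A$ if no symbol in it costs more than $A$. A \emph{quantizer} is a measurable map $q$ from $\Y$ to a finite set, whose size is denoted by $|q|$.

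\begin{definition}\label{def:stat}
Let the noise $\omega$ be drawn, independently of the input, from a probability space with an invertible, measure-preserving, mixing transformation $T$. A \emph{stationary channel} maps each input $x\in\X^{\mathbb Z}$ of finite peak to the outputs
\[
Y_n(x)=F(T^nx,T^n\omega),\qquad n\in\mathbb Z,
\]
where $F$ is measurable and $T$ acts on $x$ as the shift.
\end{definition}

Causality is not assumed. The channel is static in the sense of \cite{agrell15}, because $F$ does not depend on the input distribution. A block $X^N$ is sent at times $1,\ldots,N$, with idle symbols at all other times. We write $Y^N=(Y_1,\ldots,Y_N)$ and apply quantizers symbol by symbol.

\begin{definition}\label{def:ach}
A rate $R$ is \emph{achievable at cost $\beta$} if there are a finite $A$, a quantizer $q$, and, for all large $N$, codes of length $N$ with at least $2^{NR}$ codewords, such that every codeword has peak $A$ and cost exactly $\beta$, and the maximal error probability of a decoder that observes $q(Y^N)$ tends to zero. The \emph{finite-peak capacity} $C(\beta)$ is the supremum of these rates. If the codewords may have any cost up to $\beta$, the supremum is denoted by $\tilde C(\beta)$.
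\end{definition}

There is no common limit on $A$ or $|q|$. They are only required not to grow with $N$.

For $A\ge\beta$, let
\[
I_N(\beta;A,q)\triangleq\frac1N\sup I(X^N;q(Y^N)),
\]
where the supremum is over random blocks with peak $A$ and mean cost exactly $\beta$. Let $\tilde I_N$ be the same quantity with mean cost at most $\beta$. The corresponding information capacities are
\[
\Ci(\beta)\triangleq\sup_{A,q}\liminf_{N\to\infty}I_N(\beta;A,q),\qquad
\tilde\Ci(\beta)\triangleq\sup_{A,q}\limsup_{N\to\infty}\tilde I_N(\beta;A,q).
\]
Fano's inequality and the definitions give
\begin{equation}\label{eq:easy}
C(\beta)\le\Ci(\beta)\le\tilde\Ci(\beta),\qquad C(\beta)\le\tilde C(\beta)\le\tilde\Ci(\beta).
\end{equation}

Once the channel has memory, being static does not imply monotonicity. For example, let $b(x)=x^2$ on $\R$, let $Z_n$ be white Gaussian noise, and let $Y_n=x_n+Z_n$ if $\sup_j|x_j|\le1$ and $Y_n=Z_n$ otherwise. Then $C(1)>0$, whereas $C(\beta)=0$ for all $\beta>1$.

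\section{Point-to-Point Channels}\label{sec:p2p}

The following condition excludes this example.

\begin{definition}\label{def:fade}
A stationary channel has \emph{fading memory} if, for every $A<\infty$ and every quantizer $q$,
\[
\eta(m)\triangleq\sup\Pr\{q(Y_0(x))\ne q(Y_0(x'))\}\to0\quad\text{as }m\to\infty,
\]
where the supremum is over inputs $x,x'$ of peak $A$ such that $x_n=x'_n$ for $|n|\le m$.
\end{definition}

The convergence may be arbitrarily slow, and it need not be uniform in $A$.

\begin{theorem}[Monotonic Channel Capacity]\label{th:main}
For a stationary channel with fading memory, the finite-peak capacity $C(\beta)$ is a nondecreasing and concave function of $\beta\ge0$. Moreover,
\[
C(\beta)=\tilde C(\beta)=\Ci(\beta)=\tilde\Ci(\beta).
\]
\end{theorem}

The proof rests on the following lemma.

\begin{lemma}\label{lem:code}
For such a channel and any $A$ and $q$, there are numbers $\delta_n\to0$ with the following property. Let $X$ be a random block of length $n$, peak $A$, and mean cost at most $\beta$, let $U=q(Y^n)$, and let $0<\epsilon<1$. Then every nonnegative rate
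\[
R<(1-\epsilon)\left(\frac{I(X;U)}{n}-\delta_n\right)
\]
is achievable at exact cost $\beta$, with peak $A'=\max(A,\beta/\epsilon)$.
\end{lemma}

\begin{IEEEproof}
The distribution of $U$ given $X=x$, its entropy, and the cost of $x$ form a bounded vector of finite dimension. The mean of such a vector is a finite convex combination of its values. Hence we may assume that $X$ takes finitely many values.

Send a two-sided sequence of independent copies $X_j$ of $X$, with $X_1=X$ at times $1,\ldots,n$. Let $U'_j$ be the quantized output during block $j$. The process $(X_j,U'_j)$ is a factor of the product of a Bernoulli shift and $T^n$, so it is stationary and ergodic. When the same noise is used, the $i$th symbols of $U$ and $U'_1$ differ with probability at most $\eta(\min(i-1,n-i))$. The binary entropy function is at most $2\sqrt{p}$ at $p$, so Fano's inequality gives
\[
H(U|U'_1)\le(2+\log_2|q|)\sum_{i=1}^n\sqrt{\eta(\min(i-1,n-i))}\triangleq n\delta_n ,
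\]
and $\delta_n\to0$. Therefore $I(X_1;U'_1)\ge I(X;U)-n\delta_n$.

Now fix $n$, let $N\to\infty$, and put $K=\lfloor(1-\epsilon)N/n\rfloor$. Draw $2\lceil2^{NR}\rceil$ independent words, each consisting of $K$ independent copies of $X$. If the symbol costs of a word sum to $s\le N\beta$, append $N-Kn$ symbols of cost
\[
\frac{N\beta-s}{N-Kn}\le\frac\beta\epsilon .
\]
Otherwise, replace the word by $N$ symbols of cost $\beta$ and count its transmission as an error. This event has vanishing probability by the law of large numbers (and probability zero if $\beta=0$). Every resulting codeword has peak $A'$ and cost exactly $\beta$.

Apart from this event, the transmitted sequence can be taken to agree with the two-sided sequence above at times $1,\ldots,Kn$. By fading memory at peak $A'$, the expected number of these times at which the two quantized outputs differ is $o(N)$. By the ergodic theorem, the joint type of the $K$ input and output blocks thus converges in probability to the distribution of $(X_1,U'_1)$.

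The decoder looks for a unique word whose joint type with the output blocks is within a small variational distance of that distribution. Any word that was not sent is independent of the output. By the method of types \cite{cover06}, it passes the test with probability at most $2^{-K(I(X_1;U'_1)-\zeta)}$ for large $K$, where $\zeta>0$ is as small as we wish. The union bound makes the average error probability vanish. Selecting a good code and discarding the worse half of its codewords completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Letting $n\to\infty$ and $\epsilon\to0$ in Lemma~\ref{lem:code} gives $C(\beta)\ge\tilde\Ci(\beta)$. By \eqref{eq:easy}, all four capacities are equal, and $\tilde C$ is obviously nondecreasing.

Mutual information is concave in the input distribution, so $I_N(\cdot\,;A,q)$ is concave on $[0,A]$, and so is its lower limit. This limit does not decrease when $A$ is increased or $q$ is refined. For any two costs we may therefore use a common pair $(A,q)$, which shows that $\Ci$ is concave.
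\end{IEEEproof}

Informally, the surplus cost is spent in one long burst of fixed height. A single satellite would have a height that grows with $N$, and Definition~\ref{def:fade} would say nothing about its reach. The construction also quantifies the effect of a given peak limit. If $R$ is achievable with peak $A$ at some cost below $\beta<A$, then Fano's inequality and Lemma~\ref{lem:code} with $\epsilon=\beta/A$ show that all rates below $(1-\beta/A)R$ are achievable at cost $\beta$ with the same peak.

\begin{corollary}[Agrell \cite{agrell15}]\label{cor:dmc}
For a memoryless channel, $C(\beta)=\sup I(X;Y)$, where the supremum is over all inputs with $\E[b(X)]=\beta$. This function is nondecreasing, and it remains the capacity if the peak and resolution restrictions in Definition~\ref{def:ach} are dropped.
\end{corollary}

\begin{IEEEproof}
Such a channel can be written as $Y_n=F(x_n,\omega_n)$ with independent, identically distributed $\omega_n$, so $\eta\equiv0$. The usual converse bounds the rate of any code of exact cost $\beta$, restricted or not, by $\sup I(X;Y)$.

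Conversely, let $\E[b(X)]=\beta$, and recall that $I(X;Y)=\sup_qI(X;q(Y))$. Replace $X$ by the idle symbol whenever $b(X)>A$. This does not increase the cost, and for fixed $q$ the resulting change in $I(X;q(Y))$ vanishes as $A\to\infty$. Independent repetitions give $\tilde\Ci(\beta)\ge I(X;Y)$, and Theorem~\ref{th:main} applies.
\end{IEEEproof}

\section{Interference Channels}\label{sec:ic}

Suppose that the input and output each have $k$ components. Transmitter $i$ chooses input component $i$ and has its own cost function, of the kind in Section~\ref{sec:def}. Receiver $i$ observes output component $i$. The messages are independent and uniform, and the peak refers to the largest of the $k$ costs. Define achievable rate vectors as in Definition~\ref{def:ach}, with average error probability and exact costs $\bbeta=(\beta_1,\ldots,\beta_k)$. Their closure is the finite-peak capacity region $\cC(\bbeta)$.

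\begin{theorem}\label{th:ic}
For a stationary interference channel with fading memory, $\cC(\bbeta')\subseteq\cC(\bbeta)$ whenever $\beta'_i\le\beta_i$ for all $i$.
\end{theorem}

\begin{IEEEproof}
Let $(R_1,\ldots,R_k)$ be achievable at $\bbeta'$, and take codes of length $n$ that achieve it. Let $X^{(i)}$ be the codeword of user $i$ and $U^{(i)}$ its quantized output. The $X^{(i)}$ are independent, and by Fano's inequality $I(X^{(i)};U^{(i)})\ge n(R_i-o(1))$.

Let every user carry out the construction in Lemma~\ref{lem:code} independently, starting from $X^{(i)}$, with the same $K$, and padding to its own cost $\beta_i$. The joint input again consists of independent, identically distributed blocks followed by padding of bounded peak. Each receiver tests only its own words, so the error analysis applies to each receiver unchanged. No words need to be discarded. All rates below $(1-\epsilon)(R_i-o(1))$ are therefore achievable simultaneously at $\bbeta$. Let $n\to\infty$ and $\epsilon\to0$.
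\end{IEEEproof}

\section{The Fiber-Optic Channel}\label{sec:fiber}

\subsection{A Nonlinear Channel}

The optical field $u(z,t)$ at distance $z$ and time $t\in\R$ takes values in $\mathbb C^d$, where $d=1$ for the nonlinear Schr\"odinger equation and $d=2$ for the Manakov equation. The symbol time is $1$. We write $u^*$ for the conjugate transpose and $\|\cdot\|$ for the $L^2$ norm in $t$. The \emph{spectrum} of a function is the support of its Fourier transform. The link satisfies the following assumptions.

\begin{itemize}
\item[(A1)] There are $J<\infty$ spans. In span $j$,
\[
u_z=-\frac{i\mathsf d_j}{2}u_{tt}+i\gamma_j|u|^2u-\frac{\alpha_j}{2}u,
\]
with real constants $\mathsf d_j\ne0$, $\gamma_j$, and $\alpha_j$. At the start of the span, an amplifier multiplies the field by a positive gain and adds noise $\nu_j(t)$. The $\nu_j$ are independent, stationary, circularly symmetric Gaussian processes, with bounded spectral densities supported in $[-B,B]$.
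\item[(A2)] The launched signal is $\sum_ng(t-n)x_n$, where the $x_n$ are complex vectors and $b(x)=|x|^2$. The matrix-valued pulse $g$ has its spectrum in $[-B,B]$, and $(1+t^2)|g(t)|$ is bounded.
\item[(A3)] The received samples are
\[
Y_n=S_n+Z_n,\qquad S_n=\int h(n-t)\,u(L,t)\,dt,
\]
where $L$ is the end of the link, $h$ is matrix-valued, and $(1+t^2)|h(t)|$ is bounded. The $Z_n$ are $\mathcal{CN}(0,\sigma^2I)$ with $\sigma>0$, independent of each other and of the $\nu_j$.
\end{itemize}

For orthonormal pulses, the cost is the launch power. Root-raised-cosine pulses with any positive roll-off are allowed. Matrix-valued $g$ and $h$ accommodate several wavelengths and oversampling, and $Z_n$ can represent the noise of a preamplifier.

Dividing $u$ by the accumulated gain and rescaling $z$ in each span brings the model to the form
\begin{equation}\label{eq:nls}
iu_z\pm u_{tt}=\gamma(z)|u|^2u,\qquad u(z_j+,\cdot)=u(z_j-,\cdot)+f_j .
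\end{equation}
Here $z_j$ is the start of span $j$, $u(z_1-,\cdot)=0$, and $\gamma$ is real and smooth on each closed span. The \emph{sources} $f_j$ are constant multiples of the $\nu_j$, except that $f_1$ also contains the signal. Complex conjugation reverses the sign in \eqref{eq:nls}, along with that of $\gamma$, and preserves all our estimates. Within a span we therefore take the sign to be $+$.

The noise has infinite energy, so the solution must be defined as a limit. By Ingham's theorem \cite{ingham34}, there is a probability density $\vartheta$ with spectrum in $[-1,1]$ and $\vartheta(t)=O(e^{-\sqrt{|t|}})$. Let $\theta_\ell=1_{[-\ell,\ell]}*\vartheta$, and let $u^\theta$ denote the finite-energy solution with sources $\theta f_j$. We define
\begin{equation}\label{eq:limit}
u\triangleq\lim_{\ell\to\infty}u^{\theta_\ell}.
\end{equation}
Thus the signal and noise are switched on smoothly in the remote past and off in the remote future. The limit will be seen not to depend on $\vartheta$.

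\begin{theorem}[Monotonic Fiber Capacity]\label{th:fiber}
Assume (A1)--(A3). For every input of finite peak, the limit \eqref{eq:limit} exists almost surely and solves \eqref{eq:nls}. It defines a stationary channel with fading memory.

The finite-peak capacity $C(\beta)$ at exact power $\beta$ is finite, concave, nondecreasing, and equal to $\tilde C(\beta)$. It does not change if the decoder is given the unquantized samples, and
\begin{equation}\label{eq:formula}
C(\beta)=\sup_{A}\liminf_{N\to\infty}\frac1N\sup I(X^N;Y^N),
\end{equation}
where the inner supremum is over blocks with peak $A$ and mean power $\beta$.

If the components of $x_n$ and $Y_n$ are divided among several users, then the finite-peak capacity region, with or without quantizers, is nondecreasing in each user's exact power.
\end{theorem}

The proof occupies the rest of this section.

\subsection{Sources of Finite Energy}

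Fix a constant $\lambda\ge1$ and let $\La\ge1$ be a parameter. Constants implied by $\lesssim$ and $O(\cdot)$ may depend on the link, on $\lambda$, and on the order $k$ below, but not on $\La$ or the sources. ``Large $\La$'' means larger than such a constant.

We call a set of sources \emph{$\La$-admissible} if each $f_j$ has its spectrum in $[-B-1,B+1]$ and
\begin{equation}\label{eq:adm}
\|f_j\|\le\La^9,\qquad\int_{t-\sqrt\La}^{t+\sqrt\La}|f_j|^2\le\lambda\sqrt\La\quad\text{for all }t.
\end{equation}
Such sources belong to every Sobolev space $H^s$. Local existence of a smooth solution is standard \cite{cazenave03}, and the first lemma extends it to the whole link. The energy $\|u\|^2$ is constant within each span, so $\|u\|\le J\La^9$.

We use one classical fact \cite{zakharov72,manakov74,ablowitz04}. For constant $\gamma$ and every $k\ge1$, the equation $iu_z+u_{tt}=\gamma|u|^2u$ conserves a real functional
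\begin{equation}\label{eq:Hk}
H^\gamma_k(u)=\|\partial_t^ku\|^2+\sum_{l=1}^k\gamma^l\int P_{k,l}\,dt ,
\end{equation}
where $P_{k,l}$ is a fixed linear combination of products of $2l+2$ components of $u$ and $\bar u$, carrying $2k-2l$ derivatives in total. Explicitly, $H_k^\gamma=(-1)^k\re\int u^*w_{2k+1}$, where $w_1=u$ and $w_{m+1}=-\partial_tw_m-\frac\gamma2\sum_{i=1}^{m-1}(u^*w_i)w_{m-i}$.

These functionals alone do not give useful bounds, because they permit the energy of a long signal to collapse into one narrow pulse. We prevent this by tracking the local power on all time scales.

\begin{lemma}\label{lem:sob}
For $\La$-admissible sources, every $k\ge2$, and all $z$,
\begin{equation}\label{eq:sob}
\|\partial_t^ku\|^2+\int|u|^{2k+2}dt\lesssim\La^{k+18}.
\end{equation}
For large $\La$, it follows that $\|u\|_\infty\le\La$ and $\|u\|_{H^1}\lesssim\La^{10}$, and that the part of $u$ at frequencies $|\xi|>\La$ has $H^1$ norm at most $\La^{-6}$.
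\end{lemma}

\begin{IEEEproof}
Let $r$ run through the scales $2^i\sqrt\La$, $i=0,1,\ldots$. Put $\phi_r(t)=e^{-|t|/r}/(2r)$ and $\rho_r=\phi_r*|u|^2$. For a threshold $\tau\ge1$, define
\[
D=\|\partial_t^ku\|^2,\qquad Q=\int|u|^{2k+2}dt,\qquad\Phi_\tau=\sum_rr^{2k}\int(\rho_r-\tau)_+\,dt .
\]
Only finitely many terms are nonzero, since $\rho_r\le\|u\|^2/(2r)$.

\emph{Step 1: $\Phi_\tau$ controls concentration.} We claim that for every $\epsilon>0$,
\begin{equation}\label{eq:Q}
Q\le\epsilon D+c\,(\Phi_\tau+\La^{k+18}),
\end{equation}
where $c$ depends on $\epsilon$ and on an upper bound for $\tau$.

Let $m_i$ and $D_i$ be the integrals of $|u|^2$ and $|\partial_t^ku|^2$ over $[i,i+1]$. On this interval, the Gagliardo--Nirenberg inequality \cite{nirenberg59} gives $\sup|u|^2\lesssim m_i^{1-1/(2k)}D_i^{1/(2k)}+m_i$. Hence
\[
\int_i^{i+1}|u|^{2k+2}\lesssim m_i^{k+1/2}D_i^{1/2}+m_i^{k+1},
\]
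and so $Q\le\epsilon D+c\sum_i(m_i^{2k+1}+m_i)$.

The energy in $[i,i+1]$ contributes at least $m_i/(6r)$ to $\rho_r$ throughout an interval of length $r$. Since $s\mapsto(s-\tau)_+$ is superadditive on $[0,\infty)$,
\[
\Phi_\tau\ge\sum_i\sum_rr^{2k}\left(\frac{m_i}{6}-\tau r\right)_+ .
\]
If $m_i\ge12\tau\sqrt\La$, then some scale satisfies $m_i/(24\tau)<r\le m_i/(12\tau)$, and its term is at least $(24\tau)^{-2k}m_i^{2k+1}/12$. Otherwise, $m_i^{2k+1}\le(12\tau)^{2k}\La^km_i$. As $\sum_im_i\lesssim\La^{18}$, this proves \eqref{eq:Q}.

\emph{Step 2: Growth of $\Phi_\tau$.} Within a span, $\partial_z|u|^2=-2\partial_t\im(u^*u_t)$. Since $|\phi_r'|=\phi_r/r$,
\[
\partial_z\rho_r\le\rho_r+r^{-2}\phi_r*|u_t|^2 .
\]
Choose a smooth $\chi$ supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\ldots,k-1$. Put $\chi_r(t)=r\chi(rt)$ and write $u_t=\chi_r'*u+e_r$. We have $\|\chi_r'\|_1\lesssim r$, and $\phi_r$ changes by at most a factor $e$ under a shift of size at most $1/r$. The Cauchy--Schwarz inequality therefore gives $\phi_r*|\chi_r'*u|^2\lesssim r^2\rho_r$, so that
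\[
\partial_z\rho_r\le c_0\rho_r+2r^{-2}\phi_r*|e_r|^2 ,
\]
where $c_0$ depends only on $k$. Furthermore, since $k\ge2$,
\[
\sum_rr^{2k-2}\|e_r\|^2\lesssim\int\xi^2|\hat u|^2\sum_rr^{2k-2}\min(1,|\xi/r|^{2k})\,d\xi\lesssim D .
\]
Let the threshold grow according to $d\tau/dz=c_0\tau$. Then $\partial_z(\rho_r-\tau)\le c_0(\rho_r-\tau)+2r^{-2}\phi_r*|e_r|^2$. Integrating over $\{\rho_r>\tau\}$ and summing over $r$ gives, for almost all $z$,
\begin{equation}\label{eq:Phi}
\frac{d\Phi_\tau}{dz}\lesssim\Phi_\tau+D .
\end{equation}

\emph{Step 3: Propagation through a span.} Integrating by parts, we may assume that each factor in $P_{k,l}$ carries $a<k$ derivatives. The Gagliardo--Nirenberg inequality
\[
\|\partial_t^au\|_{(2k+2)/(a+1)}\lesssim\|\partial_t^ku\|^{a/k}\|u\|_{2k+2}^{1-a/k}
\]
and H\"older's inequality give $|\int P_{k,l}|\lesssim D^{1-l/k}Q^{l/k}$. Let $H=H_k^{\gamma(z)}(u(z))$. By the conservation law, only the coefficients $\gamma^l$ in \eqref{eq:Hk} contribute to $dH/dz$. Young's inequality and \eqref{eq:Q} now yield
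\[
|H-D|+\left|\frac{dH}{dz}\right|\le\frac D2+c_1(\Phi_\tau+\La^{k+18}),
\]
where $c_1$ depends on the largest value of $\tau$ in the span. The quantity $H+(c_1+1)(\Phi_\tau+\La^{k+18})$ is thus comparable to $D+\Phi_\tau+\La^{k+18}$. By \eqref{eq:Phi}, its derivative is at most a constant times itself. Gr\"onwall's inequality shows that $D+\Phi_\tau+\La^{k+18}$ grows by at most a constant factor over the span.

\emph{Step 4: Amplifiers.} Summing \eqref{eq:adm} over adjacent intervals gives $\phi_r*|f_j|^2\le2\lambda$ for every scale $r$. Hence
\[
\Phi_{2\tau+4\lambda}(u+f_j)\le2\Phi_\tau(u).
\]
Also $\|\partial_t^kf_j\|^2\lesssim\La^{18}$. Start with $u=0$ and $\tau=1$, and replace $\tau$ by $2\tau+4\lambda$ at each amplifier. Then $\tau\lesssim1$ throughout the link, and induction over the spans gives $D+\Phi_\tau\lesssim\La^{k+18}$. Together with \eqref{eq:Q}, this proves \eqref{eq:sob}.

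The bound on $\|u\|_{H^1}$ follows from $k=2$. For the other two claims, take $k=34$. The Gagliardo--Nirenberg inequality $\|u\|_\infty^{2k+1}\lesssim D+Q$ gives $\|u\|_\infty^{69}\lesssim\La^{52}$, and the part of $u$ at $|\xi|>\La$ has $H^1$ norm $O(\La^{-33}\La^{26})$.
\end{IEEEproof}

A perturbation of $u$ can be amplified by a factor $e^{O(\La^2)}$, so the polynomial bound on high frequencies is not enough. We improve it to an exponential one. The proof uses analytic norms, as in \cite{tesfahun17}, and a normal-form correction in the spirit of \cite{shatah85}.

\begin{lemma}\label{lem:tail}
For large $\La$, $\La$-admissible sources, and all $z$, the part of $u_t$ at frequencies $|\xi|>\La^6$ has norm at most $e^{-\La^3}$.
\end{lemma}

\begin{IEEEproof}
Let $\sM$ and $\sM_\pm$ be the Fourier multipliers with symbols $e^{|\xi|/\La^3}$ and $e^{\pm\xi/\La^3}$. The operators $\sM_\pm$ are imaginary translations and hence respect products. Let $\Pi_\pm$ project onto $\pm\xi>\La^3$, and let $\Pi=\Pi_++\Pi_-$. Put
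\[
p=\Pi\sM u,\qquad y=\|p_t\|,
\]
so that $\|p\|\le\La^{-3}y$. It suffices to prove $y\le1$. Initially $y=0$, and the amplifiers do not change $p$.

The functions with $\sM u\in H^s$ form an algebra for $s\ge1$. By the usual contraction and persistence arguments, $\sM u$ is therefore continuous in $H^3$ as long as its $H^1$ norm stays bounded, which by Lemma~\ref{lem:sob} is the case as long as $y$ stays bounded. We work on the maximal initial range of $z$ where $y\le\La^{-2}$.

Write $u=w+v$, where $w$ is obtained from $u$ by a smooth even frequency cutoff, with values in $[0,1]$, equal to $1$ for $|\xi|\le\La$ and to $0$ for $|\xi|\ge2\La$. By Lemma~\ref{lem:sob}, Bernstein's inequality, and \eqref{eq:nls},
\[
\|w\|_\infty\lesssim\La,\quad\|w_t\|_\infty\lesssim\La^2,\quad\|w_z\|_\infty\lesssim\La^3,\quad\|\sM v-p\|_{H^1}\lesssim\La^{-6}.
\]
Expand
\[
\gamma|u|^2u=\gamma|w|^2w+Vv+W\bar v+\mathcal R,
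\]
where $V=\gamma(|w|^2I+ww^*)$ is Hermitian, $W=\gamma ww^{\mathsf T}$ is symmetric, and $\mathcal R$ is at least quadratic in $v$. The matrices $V$ and $W$ have spectra in $[-4\La,4\La]$. They are $O(\La^2)$, their $t$-derivatives are $O(\La^3)$, and $W_z=O(\La^4)$, all in the supremum norm.

Apply $\Pi\sM$ to this expansion. The first term vanishes. In the second, only frequencies of $v$ of one sign contribute to each $\Pi_\pm$, so
\[
\Pi_\pm\sM(Vv)=\Pi_\pm[(\sM_\pm V)(\sM v)].
\]
Bernstein's inequality, applied to the power series of $\sM_\pm$, shows that $\sM_\pm V-V$ is $O(1)$ and that its $t$-derivative is $O(\La)$. Consequently,
\[
\|\partial_t[(\sM_\pm V)(\sM v)-Vp]\|\lesssim y+\La^{-3}.
\]
The term $W\bar v$ is treated in the same way, since $\sM$ commutes with conjugation. For $\mathcal R$, use $\|\sM\mathcal R\|_{H^1}\le\sum_\pm\|\sM_\pm\mathcal R\|_{H^1}$ and the algebra property of $H^1$ to obtain
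\[
\|\sM\mathcal R\|_{H^1}\lesssim\La^2(y+\La^{-6})^2+(y+\La^{-6})^3\lesssim y+\La^{-6}.
\]
Altogether,
\[
ip_z+p_{tt}=G,\qquad G=\Pi(Vp+W\bar p)+G^0,\qquad\|G^0_t\|\lesssim y+\La^{-3}.
\]
Since $G=\Pi G$, we also have $\|G\|\le\La^{-3}\|G_t\|\lesssim y+\La^{-3}$.

Because $V$ is Hermitian,
\[
\frac{dy^2}{dz}=2\im\int p_t^*G_t=2\im\int p_t^*W\bar p_t+O(y^2+\La^{-6}).
\]
The remaining integral may be as large as $\La^2y^2$, but it can be cancelled. Using the symmetry of $W$, the equation for $p$, and one integration by parts,
\[
\frac d{dz}\re\int p^*W\bar p=-2\im\int p_t^*W\bar p_t+\re\int\left(p^*W_z\bar p+2ip^*W_t\bar p_t+2ip^*W\bar G\right).
\]
The last integral is $O(y^2+\La^{-6})$, since $\|p\|\le\La^{-3}y$. Thus
\[
\mathcal E=y^2+\re\int p^*W\bar p=(1+O(\La^{-4}))\,y^2
\]
satisfies $d\mathcal E/dz\lesssim\mathcal E+\La^{-6}$. Applying Gr\"onwall's inequality in each span gives $y\lesssim\La^{-3}$. For large $\La$, the bound $y\le\La^{-2}$ is never reached, and hence it holds on the whole link.
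\end{IEEEproof}

We can now show that the field near $t=0$ is insensitive to distant changes in the sources. Let
\[
\psi(t)=e^{-|t|/\La^{12}},\qquad[v]\triangleq\int\frac{|v(t)|}{1+t^2}\,dt .
\]

\begin{lemma}\label{lem:local}
Let $\La$ be large, and let $u$ and $u'$ be the solutions for $\La$-admissible sources $f_j$ and $f'_j$ such that
\begin{equation}\label{eq:close}
\int\psi|f_j-f'_j|^2\le e^{-3\La^3/2}\quad\text{for all }j.
\end{equation}
Then, for all $z$,
\[
\int\psi|u-u'|^2\le e^{-\La^3},\qquad[u-u']\lesssim\La^{-11}.
\]
\end{lemma}

\begin{IEEEproof}
Let $v=u-u'$ and $\mathcal N=\int\psi|v|^2$. Both fields are bounded by $\La$, and $|\psi'|=\La^{-12}\psi$. Within a span, \eqref{eq:nls} therefore gives
\[
\frac{d\mathcal N}{dz}\lesssim\La^2\mathcal N+\La^{-24}\int\psi|v_t|^2 .
\]
Let $\kappa(t)=e^{-t^2/2}\sin(2\La^6t)/(\pi t)$. Its Fourier transform at $\xi$ is the probability that $\xi$ plus a standard Gaussian variable lies in $[-2\La^6,2\La^6]$. Hence $0\le1-\hat\kappa\le1$ everywhere, and $1-\hat\kappa\le2e^{-\La^{12}/2}$ for $|\xi|\le\La^6$. By Lemmas~\ref{lem:sob} and \ref{lem:tail},
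\[
\|v_t-\kappa'*v\|\lesssim e^{-\La^3}.
\]
Moreover, $\int|\kappa'(s)|e^{|s|}ds\lesssim\La^{12}$ and $\sqrt{\psi(t)}\le e^{|s|}\sqrt{\psi(t-s)}$. Young's convolution inequality gives $\int\psi|\kappa'*v|^2\lesssim\La^{24}\mathcal N$, and so
\[
\frac{d\mathcal N}{dz}\lesssim\La^2\mathcal N+e^{-2\La^3}.
\]
At an amplifier, $\mathcal N$ becomes at most $2\mathcal N+2e^{-3\La^3/2}$. Thus $\mathcal N\le e^{O(\La^2)}e^{-3\La^3/2}\le e^{-\La^3}$. To bound $[v]$, use this estimate for $|t|\le\La^{12}$ and $|v|\le2\La$ elsewhere.
\end{IEEEproof}

\subsection{Sources of Infinite Duration}

Fix a peak $A$. The next lemma determines $\lambda$, so from now on implied constants may depend on $A$.

\begin{lemma}\label{lem:noise}
There are a constant $\lambda$ and a random variable $a\ge1$, which is a function of the $\nu_j$ alone and satisfies $\Pr\{a>s\}=O(e^{-s})$, such that for all inputs of peak $A$ and all $j$,
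\begin{equation}\label{eq:mod}
\int_{t-r}^{t+r}|f_j|^2\le\lambda r\quad\text{whenever }r\ge a\text{ and }|t|\le r^{36}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
By (A2), the signal is bounded uniformly over inputs of peak $A$. Consider a noise process with power $P$ and spectral density at most $N_0$. By the Karhunen--Lo\`eve expansion, its energy in an interval of length $2r$ is $\sum_i\mu_iE_i$, where the $E_i$ are independent unit exponential variables, $\mu_i\le N_0$, and $\sum_i\mu_i=2rP$. Therefore
\[
\E\exp\Big(\sum_i\frac{\mu_iE_i}{2N_0}\Big)=\prod_i\Big(1-\frac{\mu_i}{2N_0}\Big)^{-1}\le e^{2rP/N_0},
\]
and the energy exceeds $4(P+N_0)r$ with probability at most $e^{-2r}$. Take a union bound over integers $r\ge s$ and integers $|t|\le r^{36}$. Any interval in \eqref{eq:mod} lies in such an integer interval, of radius between $r$ and $3r$, so the claim follows with a larger $\lambda$.
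\end{IEEEproof}

Call $\theta:\R\to[0,1]$ a \emph{$\La$-window} if its spectrum lies in $[-1,1]$ and
\[
\theta(t)\ge1-e^{-\La^3}\ \text{ for }|t|\le\La^{16},\qquad\theta(t)\le t^{-2}\ \text{ for }|t|\ge\La^{17}.
\]
For large $\La$, the decay of $\vartheta$ shows that
\begin{equation}\label{eq:window}
1_{[-\ell_1,\ell_2]}*\vartheta\ \text{ is a $\La$-window whenever }\ 2\La^{16}\le\ell_1,\ell_2\le\La^{17}/2 .
\end{equation}
Let $\La_0=a^2+c$, where $c$ is a sufficiently large constant.

\begin{lemma}\label{lem:limit}
The limit \eqref{eq:limit} exists almost surely, solves \eqref{eq:nls}, and commutes with integer time shifts. For every input of peak $A$, every $\La\ge\La_0$, every $\La$-window $\theta$, and all $z$, the sources $\theta f_j$ are $\La$-admissible and
\begin{equation}\label{eq:approx}
[u-u^\theta]\lesssim\La^{-11}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Taking $t=0$ in \eqref{eq:mod} gives $\|\theta f_j\|^2\lesssim\La^{17}$, and the spectrum of $\theta f_j$ lies in $[-B-1,B+1]$. For $|t|\le\La^{18}$, the second condition in \eqref{eq:adm} follows from \eqref{eq:mod} with $r=\sqrt\La$. For $|t|>\La^{18}$, the integral in \eqref{eq:adm} is at most $(4/t^2)^2\cdot2\lambda|t|\le\lambda$. Hence the sources are admissible.

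If $\theta'$ is another $\La$-window, then splitting at $|t|=\La^{16}$ gives
\[
\int\psi|\theta-\theta'|^2|f_j|^2\lesssim\La^{16}e^{-2\La^3}+\La^{17}e^{-\La^4}.
\]
Thus \eqref{eq:close} holds, and Lemma~\ref{lem:local} applies to $u^\theta$ and $u^{\theta'}$.

By \eqref{eq:window}, $\theta_\ell$ with $\ell=\La^{33/2}$ is a $\La'$-window for every $\La'\in[\La,2\La]$. Any window at a larger scale can therefore be joined to $\theta$ by a chain of windows at the scales $\La,2\La,4\La,\ldots$. Summing the bounds of Lemma~\ref{lem:local} along this chain shows that all sequences of windows with scales tending to infinity give one and the same limit, which satisfies \eqref{eq:approx}. Shifted copies of $\theta_\ell$ form such a sequence, so the limit commutes with shifts.

On a bounded time interval, successive solutions in the chain differ in $L^2$ by exponentially small amounts, whereas their derivatives are polynomially bounded by \eqref{eq:sob}. By interpolation, all $t$-derivatives converge locally uniformly, and uniformly in $z$. The limit therefore solves \eqref{eq:nls}.
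\end{IEEEproof}

\subsection{Channel Capacity}

\begin{IEEEproof}[Proof of Theorem~\ref{th:fiber}]
\emph{Stationarity.} The noise processes are Gaussian and have spectral densities, so they are jointly mixing under the unit time shift. By Lemma~\ref{lem:limit}, the outputs are limits of measurable functions of the input and noise, and they commute with shifts. Definition~\ref{def:stat} is thus satisfied. Taking $\La=\La_0$ in \eqref{eq:approx} and using $\|u^\theta\|_\infty\le\La_0$ gives
\begin{equation}\label{eq:S}
|S_0(x)|\lesssim[u(L,\cdot)]\lesssim\La_0 .
\end{equation}
In particular, $\E|S_n|^4$ is bounded uniformly in $n$ and in inputs of peak $A$.

\emph{Fading memory.} Fix a large $\La$ and a $\La$-window $\theta$. Let $x$ and $x'$ have peak $A$ and agree for $|n|\le m$. With the same noise, only the first source differs, and
\[
|f_1(t)-f'_1(t)|\lesssim\sum_{|n|>m}\frac1{1+(t-n)^2}.
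\]
By dominated convergence, the windowed sources satisfy \eqref{eq:close} once $m$ exceeds a number that does not depend on $x$, $x'$, or the noise. On the event $\La_0\le\La$, Lemma~\ref{lem:local} and \eqref{eq:approx} then give
\begin{equation}\label{eq:Sclose}
|S_0(x)-S_0(x')|\lesssim\La^{-11}.
\end{equation}
For a quantizer $q$, let $\pi(s,s')=\Pr\{q(s+Z_0)\ne q(s'+Z_0)\}$. This function vanishes for $s=s'$. It is continuous, because $Z_0$ has a bounded density and translation is continuous in $L^1$ on bounded sets. Since $Z_0$ is independent of the $\nu_j$, \eqref{eq:S} and \eqref{eq:Sclose} imply, for $\La_1\le\La$,
\[
\limsup_{m\to\infty}\eta(m)\le\Pr\{\La_0>\La_1\}+\sup\{\pi(s,s'):|s|,|s'|\lesssim\La_1,\ |s-s'|\lesssim\La^{-11}\}.
\]
Let $\La\to\infty$ and then $\La_1\to\infty$. The channel has fading memory, and Theorems~\ref{th:main} and \ref{th:ic} apply.

\emph{Removal of the quantizer.} Let $W_s$ be the distribution of $s+Z_0$ and $qW_s$ its image under $q$. In terms of relative entropy, define
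\[
\Delta_q(s)=D(W_s\|W_0)-D(qW_s\|qW_0).
\]
Put $U^N=q(Y^N)$. Since $X^N\to S^N\to Y^N$ is a Markov chain,
\begin{equation}\label{eq:quant}
I(X^N;Y^N)-I(X^N;U^N)\le I(S^N;Y^N|U^N)\le\sum_{n=1}^N\E[\Delta_q(S_n)].
\end{equation}
The last step replaces the distribution of $Y^N$ given $U^N$ by the product of the distributions $W_0$ conditioned on the observed cells, and then uses the chain rule for relative entropy.

Let $q$ run through nested finite partitions that generate the Borel sets and whose cells have positive volume. The continuous functions $\Delta_q$ decrease to zero, uniformly on compact sets by Dini's theorem. Also, $0\le\Delta_q(s)\le|s|^2\log_2e/\sigma^2$. By the bound on $\E|S_n|^4$, for every $\epsilon>0$ one quantizer makes \eqref{eq:quant} at most $N\epsilon$, for all $N$ and all inputs of peak $A$.

Hence $\Ci(\beta)$ equals the right-hand side of \eqref{eq:formula}, which by Fano's inequality also bounds the rates of unquantized receivers. With several users, apply \eqref{eq:quant} to each receiver. The proof of Theorem~\ref{th:ic} then turns codes for unquantized receivers at $\bbeta'$ into codes for quantized receivers at any $\bbeta\ge\bbeta'$, with arbitrarily small rate loss.

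\emph{Finiteness.} Let the input block have peak $A$ and mean power $\beta$, and let $S_n^\theta$ be the samples computed from $u^\theta$ with $\theta=\theta_{2N}$. By \eqref{eq:window}, $\theta(\cdot+n)$ is an $N^{2/33}$-window for all $1\le n\le N$ when $N$ is large. Apply \eqref{eq:approx} at time $n$, and use the fourth-moment bound on the event that it does not apply. This gives $\E|S_n|^2\le2\E|S_n^\theta|^2+o(1)$, uniformly in $n$ and in the input distribution. By (A2), (A3), and conservation of energy,
\[
\sum_{n=1}^N\E|S_n^\theta|^2\le c'\,\E\|u^\theta(L,\cdot)\|^2\le c''N(1+\beta),
\]
where $c'$ and $c''$ do not depend on $A$. The Gaussian maximum-entropy bound now shows that \eqref{eq:formula} is finite.
\end{IEEEproof}

\section{Summary and Conclusions}

For codes of arbitrary but finite peak, the capacity or capacity region was shown to be nondecreasing in the exact cost for the following channels:
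\begin{itemize}
\item Stationary point-to-point channels with mixing noise and fading memory, with receivers of arbitrary but finite resolution. The capacity is also concave and obeys a coding theorem. For memoryless channels, it coincides with the unrestricted capacity.
\item Interference channels of the same kind, with jointly designed codes.
\item Nonlinear Schr\"odinger and Manakov links satisfying (A1)--(A3), with one or several users, with or without quantization.
\end{itemize}
On these links, a rate that is achievable at one launch power can be approached at every higher one. A lower bound on the finite-peak capacity may therefore be continued horizontally from its maximum.

The results do not say that the fiber capacity is strictly increasing or unbounded. They do not cover distributed amplifier noise, spans with zero dispersion, or sinc pulses. It also remains open whether codes whose peak grows with the block length can exceed the finite-peak capacity of the fiber.

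\end{document}
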